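\documentclass[10pt,reqno,a4paper]{amsart}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[a4paper,margin=25mm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\A}{\mathbb A}
\newcommand{\C}{\mathbb C}
\newcommand{\PP}{\mathbb P}
\newcommand{\E}{\mathcal E}
\newcommand{\Ly}{\mathcal L}
\newcommand{\Int}{\mathcal I}
\newcommand{\Real}{\operatorname{Re}}

\title[Mesh-uniform decay of the mechanical energy]{Sharp Mesh-Uniform Decay of the Mechanical Energy for the Galerkin Approximation of a Damped Boundary-Memory Beam}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
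For an Euler--Bernoulli beam with positive distributed and boundary damping and boundary memory kernel $b(1+t)^{-p}$, $p>1$, truncated at history length $S$, we estimate the largest fraction of the initial energy that can be found in the beam at time $t$. Before discretization this fraction is at most $C(1+t)^{-p}$. For the Hermite--$\PP_1$ Galerkin scheme, its supremum over all beam meshes and all history meshes of step at most $h\le1$ is comparable to $h+(1+t)^{-(p+1)/3}$, for $S\ge12$ and $t\le S/4$. The term $h$ disappears when the history meshes are uniform. Refinement does not restore the exponent $p$. With history elements of degree $k$, the exponent in the fine-mesh limit is $(p+1)/(2k+1)$, for $S\ge(2k+1)(1+t)$. The term $h$ comes from a numerical echo. We construct meshes on which a motion of unit energy and zero initial history has mechanical energy at least $ch^2$ at some time $t\ge S/2$, with $c$ independent of $S$ and $h$.
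\end{abstract}

\maketitle

\section{Introduction}

In the framework of Dafermos \cite{Dafermos}, the past of a system with memory is a state variable that is transported away from the present. A direct numerical method cuts this variable off at some age $S$ and discretizes the transport. Convergence and uniform exponential stability of such methods were studied in \cite{FabianoIto,LiuZheng}. Bomisso \cite{Bomisso} recently treated an Euler--Bernoulli beam with the boundary memory kernel $b(1+t)^{-p}$, using cubic Hermite elements for the beam and continuous $\PP_1$ elements for the history. With positive distributed and boundary damping, the semigroup norm decays on the time scale $S$ and no faster. This holds before discretization, and uniformly over all beam meshes and all history meshes of small step. The slowly decaying states in \cite{Bomisso} are remote histories with the beam at rest. They leave room for a much better estimate of the energy of the beam itself, independent of $S$. We determine the best such estimate.

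Without truncation or discretization, sharp algebraic decay rates for weighted histories are proved in \cite{BomissoTransfer}. The rates found here have a different origin. Centered and Galerkin schemes for transport carry parasitic waves that travel backward and are converted into smooth waves at boundaries and mesh interfaces. These waves and their speeds are classical: see \cite{Trefethen,VichnevetskyBowles}, \cite{Ainsworth} for elements of higher degree, and \cite{ILR} for recurrences that they cause on a bounded interval. In numerical control theory, uniformity in the mesh is usually lost through waves that are too slow \cite{InfanteZuazua,Aydin}. Here it is the fastest waves that matter. The history is damped at a rate proportional to $(1+s)^{-1}$ at age $s$, so the speed of a wave determines the exponent of its algebraic attenuation.

We keep the assumptions of \cite[Theorem 3.14]{Bomisso}, namely $p>1$ and positive distributed and boundary damping. Let $\E(t)$ be the largest ratio of the mechanical energy at time $t$ to the total initial energy. For the truncated beam this ratio is at most $C(1+t)^{-p}$, uniformly in $S$. For the Hermite--$\PP_1$ scheme we prove
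\[
 \sup_{\text{meshes}}\E(t)\asymp h+(1+t)^{-(p+1)/3},
 \quad\text{for }S\ge12,\ 0\le t\le S/4\text{ and }0<h\le1,
\]
where the supremum runs over all beam meshes and all history meshes of step at most $h$. Thus, in the class of meshes admitted in \cite{Bomisso}, the mechanical energy also has a plateau of duration proportional to $S$, and its height is of order $h$. We obtain it from meshes on which energy leaves the beam, is stored in the remote history, and comes back after a time at least $S/2$. On uniform history meshes there is no such plateau, but the exponent remains $(p+1)/3<p$. Raising the degree of the history elements lowers the exponent further.

Section~\ref{sec:model} describes the scheme and its transfer functions. Section~\ref{sec:decay} proves the upper bounds, the lower bound on fine meshes and the echo, and combines them in Theorem~\ref{thm:main}. Appendix~\ref{app:continuous} treats the beam before discretization, and Appendix~\ref{app:beam} computes the high-frequency response of its tip.

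\section{The boundary-memory beam and its approximation}
\label{sec:model}

\subsection{The model and the Galerkin scheme}

Throughout, $L,b>0$, $S>2$ and
\begin{equation}\label{eq:hyp}
 p>1,\qquad \zeta,\gamma>0,\qquad \delta^{(1)},\delta^{(3)}\ge0
 \quad\text{and}\quad 4\gamma\delta^{(2)}>(\delta^{(1)})^2.
\end{equation}
We set
\[
 m(s)=pb(1+s)^{-p-1},\qquad
 \alpha(s)=-\frac{m'(s)}{2m(s)}=\frac{p+1}{2(1+s)}
 \quad\text{and}\quad (z,\eta)_m=\int_0^Smz\overline\eta\,ds.
\]
On $H_E^2=\{w\in H^2(0,L):w(0)=w'(0)=0\}$ consider the forms
\begin{align*}
 a_0(w,\varphi)&=(w'',\varphi'')_{L^2}+\delta^{(3)}w'(L)\overline{\varphi'(L)},\\
 d(v,\varphi)&=\zeta(v,\varphi)_{L^2}+\gamma v(L)\overline{\varphi(L)}
 +\bigl(\delta^{(1)}v(L)+\delta^{(2)}v'(L)\bigr)\overline{\varphi'(L)}.
\end{align*}
By \eqref{eq:hyp}, $D_0(v):=\Real d(v,v)\ge c(\|v\|_{L^2}^2+|v(L)|^2+|v'(L)|^2)$.

Let $V\subset H_E^2$ be the space of $C^1$ piecewise cubics on a mesh of $[0,L]$. Let $V^s$ be the space of continuous piecewise polynomials of degree at most $k\ge1$ on a mesh of $[0,S]$ that vanish at $s=0$. The \emph{step} of a mesh is the length of its largest cell. The scheme for $U=(w,v,z)\in V\times V\times V^s$ is
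\begin{equation}\label{eq:scheme}
 \begin{cases}
 \dot w=v,\\
 (\dot v,\varphi)_{L^2}+a_0(w,\varphi)+d(v,\varphi)=-\gamma(z,\chi)_m\overline{\varphi(L)},&\varphi\in V,\\
 (\dot z,\eta)_m+B(z,\eta)=v(L)(\chi,\eta)_m,&\eta\in V^s,
 \end{cases}
\end{equation}
with $B(z,\eta)=(z',\eta)_m$ and $\chi=1$. Another function $\chi$ will be used in one proof. For $k=1$ this is the scheme of \cite{Bomisso}. We write it as $\dot U=\A U$, and use the norms
\[
 \|Y\|^2=a_0(w,w)+\|v\|_{L^2}^2\quad\text{for }Y=(w,v),
 \qquad\|U\|^2=\|Y\|^2+\gamma\|z\|_m^2.
\]
Let $\Pi(Y,z)=Y$, so that $\Pi^*Y=(Y,0)$. The quantity to be estimated is
\[
 \E(t)=\|\Pi e^{t\A}\|^2=\|e^{t\A^*}\Pi^*\|^2.
\]
The positive constants $c$ and $C$, and those implied by $\asymp$, depend only on $L$, $b$, $k$ and the parameters in \eqref{eq:hyp}.

\subsection{Dissipativity and the adjoint system}

After a change of the sign of $v$, the equation $\dot U=\A^*U$ becomes \eqref{eq:scheme} with $d$ and $B$ replaced by their adjoint forms. We call it the adjoint system. Integration by parts gives
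\begin{equation}\label{eq:Bstar}
 B^*(z,\eta)=(z,\eta')_m=-(z',\eta)_m+2(\alpha z,\eta)_m+m(S)z(S)\overline{\eta(S)},
\end{equation}
and
\[
 D(z):=\Real B(z,z)=\Real B^*(z,z)=\int_0^S\alpha m|z|^2\,ds+\tfrac12m(S)|z(S)|^2.
\]
Let $0\le\chi\le1$. Both systems satisfy
\begin{equation}\label{eq:energy}
 \tfrac12\tfrac{d}{dt}\|U\|^2=-D_0(v)-\gamma D(z).
\end{equation}
In particular $e^{t\A}$ is contractive and $\E$ is nonincreasing. Since $p>1$, the function $m/\alpha$ is integrable on $(0,\infty)$, so $|(z,\chi)_m|^2\le C\int\alpha m|z|^2$. As in \cite{Bomisso}, the test $\varphi=w$ and Young's inequality then show that $K=\Real(w,v)_{L^2}$ satisfies
\begin{equation}\label{eq:multiplier}
 2\dot K\le-\|Y\|^2+CD_0(v)+C\int_0^S\alpha m|z|^2\,ds
 \quad\text{and}\quad|K|\le C\|Y\|^2.
\end{equation}

\subsection{Transfer functions}

Let $A_0$ be the generator of the discrete beam without memory, and put $\Gamma Y=v(L)$. Let $P$ be the orthogonal projection onto $V^s$ for $(\cdot,\cdot)_m$, and put $Gz=-Pz'$. Then
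\[
 \A(Y,z)=\bigl(A_0Y-\gamma\Gamma^*(z,1)_m,\ Gz+(\Gamma Y)P1\bigr).
\]
For $\Real\lambda>0$ define
\[
 R_\lambda=(\lambda-A_0)^{-1},\qquad H(\lambda)=\Gamma R_\lambda\Gamma^*
 \quad\text{and}\quad\rho(\lambda)=\bigl((\lambda-G)^{-1}P1,1\bigr)_m.
\]
Since $G$ is dissipative, $\Real\rho\ge0$. The velocity $v$ of $R_\lambda\Gamma^*$ solves
\begin{equation}\label{eq:Hproblem}
 \lambda(v,\varphi)_{L^2}+\lambda^{-1}a_0(v,\varphi)+d(v,\varphi)=\overline{\varphi(L)},
 \quad\text{for all }\varphi\in V,
\end{equation}
and $H(\lambda)=v(L)$. The test $\varphi=v$ gives $\Real H\ge\Real\lambda\,\|R_\lambda\Gamma^*\|^2+c|H|^2$, and the same holds for $A_0^*$. At $\lambda=1$, the test $\varphi=x^2$ gives $\|R_1\Gamma^*\|\ge c$. Hence, on every beam mesh,
\begin{equation}\label{eq:Hbounds}
 \Real H(\lambda)^{-1}\ge c,\qquad |H(1)|\ge c
 \quad\text{and}\quad\|R_\lambda\Gamma^*\|^2+\|\Gamma R_\lambda\|^2\le C/\Real\lambda.
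\end{equation}
Eliminating the history from the resolvent equation yields
\begin{equation}\label{eq:resolvent}
 \Pi(\lambda-\A)^{-1}(Y_0,z_0)=R_\lambda Y_0
 -\gamma\,\frac{\rho\,\Gamma R_\lambda Y_0+((\lambda-G)^{-1}z_0,1)_m}{1+\gamma\rho H}\,R_\lambda\Gamma^*.
\end{equation}
The next lemma converts limits of this formula into lower bounds at late times. A hat denotes the Laplace transform.

\begin{lemma}[Detection of a delay]\label{lem:delay}
Let $(F_n)$ be a uniformly bounded sequence of continuous functions on $[0,\infty)$. Suppose that $\widehat F_n(\mu)\to e^{-\mu T}\Xi(\mu)$ for $\mu\in[1,2]$, where $T\ge0$ and $\Xi$ is bounded and holomorphic on $\Real\mu>1/2$. Then $\liminf_n\sup_{t\ge T}|F_n(t)|\ge|\Xi(1)|$.
\end{lemma}

\begin{proof}
Take a subsequence that realizes the lower limit $\ell$ and converges weak-$*$ in $L^\infty$ to some $F$. By analyticity, $\widehat F(\mu)=e^{-\mu T}\Xi(\mu)$ on the half-plane. The Paley--Wiener theorem, applied to $\Xi(\mu)/\mu$, shows that $\int_0^tF=0$ for $t<T$. Thus $F=0$ almost everywhere on $(0,T)$, and $e^{-T}|\Xi(1)|\le\ell\int_T^\infty e^{-t}\,dt$.
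\end{proof}

\section{Decay of the discrete mechanical energy}
\label{sec:decay}

In this section we write
\[
 \nu=2k+1\quad\text{and}\quad q=\frac{p+1}{\nu}.
\]
Note that $q<p$.

\subsection{A moving weight and the upper bounds}

Let $\tau_0\ge4$, $\theta\ge0$ and $0<r\le(p+1)/\nu$. With $\sigma=1+s$ and $\tau=\tau_0+\nu t$, define
\begin{equation}\label{eq:weight}
 \phi(t,s)=\frac1{\theta+\varrho^{-r}},\quad\text{with}\quad
 \varrho=\begin{cases}
 3\tau/4,&\sigma\le\tau/2,\\
 \tau-\sigma+\sigma^2/\tau,&\tau/2\le\sigma\le\tau,\\
 \sigma,&\sigma\ge\tau.
 \end{cases}
\end{equation}
The function $\varrho$ is of class $C^{1,1}$ and nondecreasing in both variables. It satisfies $\sigma\le\varrho\asymp\max\{\sigma,\tau\}$ and $\varrho_\tau+\varrho_\sigma\le1$. The first derivatives of $\phi$ are bounded by $C\phi/\varrho$, and the second derivatives by $C\phi/\varrho^2$. Since $\partial\phi/\partial\varrho=r\phi(1-\theta\phi)/\varrho$, we have $\phi_t+\nu\phi_s\le2\alpha\phi(1-\theta\phi)\sigma/\varrho$. Therefore
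\begin{equation}\label{eq:supersolution}
 \phi_t+\nu\phi_s-2\alpha\phi\le-\theta\alpha\phi^2-\tfrac13\alpha\phi\,\mathbf 1_{\{\sigma\le\tau/2\}}.
\end{equation}
Put $\phi_0(t)=\phi(t,0)$ and $N(t)=\int_{\{\sigma\ge\tau/4\}}m\phi\,ds$. On this region $\phi\le C\phi_0(\sigma/\tau)^r$. For each fixed $r<p$ it follows that
\begin{equation}\label{eq:N}
 N\le C\phi_0\tau^{-p}\quad\text{and}\quad\int_0^Sm\phi\,ds\le C\phi_0.
\end{equation}

We test the history equation with an interpolant of $\phi z$, as in the local energy estimates of \cite{NitscheSchatz}. Here the leading interpolation error must be computed exactly. On each cell $I$, of length $h_I$, let $\Int f\in\PP_k$ agree with $f$ at the endpoints and have as derivative the unweighted $L^2(I)$ projection of $f'$ onto $\PP_{k-1}$. If $g$ is Lipschitz and $z\in\PP_k$, then subtraction of a constant from $g$ and the inverse inequality give
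\begin{equation}\label{eq:super}
 \|\Int(gz)-gz\|_{L^2(I)}\le Ch_I\|g'\|_{L^\infty(I)}\|z\|_{L^2(I)}.
\end{equation}
We write $\|z\|_\phi^2=\int_0^Sm\phi|z|^2\,ds$ and $\epsilon=\Int(\phi z)-\phi z$.

\begin{lemma}[Weighted energy inequality]\label{lem:weighted}
Let the history step be at most $1$, and let $U$ solve \eqref{eq:scheme} or the adjoint system, with $0\le\chi\le1$. If $\tau_0\ge C$, then
\[
 \Ly:=\phi_0\|Y\|^2+\gamma\|z\|_\phi^2+2\dot\phi_0K\asymp\phi_0\|Y\|^2+\|z\|_\phi^2.
\]
With $\mathcal B=m(S)\phi(t,S)|z(S)|^2$ and $\mathcal R=-2\Real(\dot z,\epsilon)_m$, we have
\begin{equation}\label{eq:Lyapunov}
 \dot\Ly+\phi_0D_0(v)+\gamma\mathcal B+\gamma\theta\int_0^S\alpha m\phi^2|z|^2\,ds
 \le\gamma\mathcal R+C\tau^{-2}\Ly+C|v(L)|\sqrt{N\Ly}.
\end{equation}
The constants do not depend on $\tau_0$ or $\theta$.
\end{lemma}

\begin{proof}
Call a cell \emph{outer} if it meets $\{\sigma>\tau/2\}$. On the other cells $\phi=\phi_0$ and $\epsilon=0$. On an outer cell, $\sigma\ge\tau/4$ and $\alpha\le C/\tau$, and the oscillation of $m\phi_s$ is at most $Cm\phi/\tau^2$. The functions $m$, $\alpha$, $\varrho$ and $\phi$ vary by bounded factors on every cell.

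\emph{Interpolation error.} Let $\ell$ be the affine Taylor polynomial of $\phi(t,\cdot)$ at the midpoint of $I$, and put $\epsilon_0=\Int(\ell z)-\ell z$. By \eqref{eq:super},
\begin{equation}\label{eq:eps}
 \|\epsilon\|_{L^2(I)}\le Ch_I\frac\phi\varrho\|z\|_{L^2(I)}
 \quad\text{and}\quad
 \|\epsilon-\epsilon_0\|_{L^2(I)}\le Ch_I^2\frac\phi{\varrho^2}\|z\|_{L^2(I)}.
\end{equation}
Let $z^\sharp$ be the component of $z$ orthogonal to $\PP_{k-1}$ in $L^2(I)$. Since $(\ell z)'-(k+1)\ell'z\in\PP_{k-1}$, we have $\epsilon_0'=-(k+1)\ell'z^\sharp$. Moreover $\epsilon_0$ vanishes at both endpoints, so
\[
 \int_Iz'\overline{\epsilon_0}\,ds=(k+1)\ell'\|z^\sharp\|_{L^2(I)}^2
 \in\bigl[0,\,(k+1)\ell'\|z\|_{L^2(I)}^2\bigr].
\]
Freezing $m$ and $\phi_s$ on each outer cell and using \eqref{eq:eps} and the inverse inequality, we obtain
\begin{equation}\label{eq:commutator}
 -C\tau^{-2}\|z\|_\phi^2\le\Real(z',\epsilon)_m
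 \le(k+1)\int_0^Sm\phi_s|z|^2\,ds+C\tau^{-2}\|z\|_\phi^2.
\end{equation}
Also $|(\alpha z,\epsilon)_m|\le C\tau^{-2}\|z\|_\phi^2$ and $\epsilon(S)=0$.

\emph{History estimate.} Integration by parts shows that $2\Real B(z,\phi z)$ and $2\Real B^*(z,\phi z)$ equal
\[
 \mathcal B+\int_0^S(2\alpha\phi\mp\phi_s)m|z|^2\,ds,
\]
with the upper sign for $B$. Take $\eta=\phi z+\epsilon\in V^s$ in the history equation. By \eqref{eq:Bstar} and \eqref{eq:commutator}, the coefficient of $\int m\phi_s|z|^2$ in $\frac d{dt}\|z\|_\phi^2$ is at most $1$ for $B$, and at most $-1+2(k+1)=\nu$ for $B^*$. The function $\eta-\phi_0z$ is supported in the outer cells. In both cases, therefore,
\begin{equation}\label{eq:history}
 \begin{aligned}
 \tfrac d{dt}\|z\|_\phi^2\le{}&\int_0^S(\phi_t+\nu\phi_s-2\alpha\phi)m|z|^2\,ds-\mathcal B+\mathcal R
 +C\tau^{-2}\|z\|_\phi^2\\
 &+2\phi_0\Real\bigl(v(L)(\chi,z)_m\bigr)+C|v(L)|\sqrt N\,\|z\|_\phi.
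 \end{aligned}
\end{equation}

\emph{Beam estimate.} We have $0\le\dot\phi_0\le C\phi_0/\tau$ and $|\ddot\phi_0|\le C\phi_0/\tau^2$. This gives the equivalence for $\Ly$ when $\tau_0$ is large. The beam equation and \eqref{eq:multiplier} give
\begin{align*}
 \tfrac d{dt}\bigl(\phi_0\|Y\|^2+2\dot\phi_0K\bigr)\le{}&-2\phi_0D_0(v)-2\gamma\phi_0\Real\bigl(v(L)(\chi,z)_m\bigr)\\
 &+\frac{C\phi_0}\tau\Bigl(D_0(v)+\int_0^S\alpha m|z|^2\,ds\Bigr)+C\tau^{-2}\Ly.
\end{align*}
Add $\gamma$ times \eqref{eq:history}. The coupling terms cancel. For large $\tau_0$, the part of the last integral over $\{\sigma\le\tau/2\}$ is absorbed by \eqref{eq:supersolution}. The other part contributes at most $C\tau^{-2}\|z\|_\phi^2$. This proves \eqref{eq:Lyapunov}.
\end{proof}

\begin{theorem}[Upper bounds independent of the history length]\label{thm:upper}
Assume \eqref{eq:hyp} and $0<h\le1$. For every $S>2$, every beam mesh and every history mesh of step at most $h$,
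\begin{equation}\label{eq:upper}
 \E(t)+\|e^{t\A}\Pi^*\|^2\le C\bigl(h+(1+t)^{-q}\bigr),\quad\text{for all }t\ge0.
\end{equation}
If moreover $k=1$ and the history mesh is uniform, then $\E(t)\le C(1+t)^{-(p+1)/3}$ for all $t\ge0$.
\end{theorem}

\begin{proof}
We consider solutions with $U(0)=(Y_0,0)$ and $\|Y_0\|=1$. Take $r=q$ and a large fixed $\tau_0$. Then $\Ly(0)\le C$ and $\phi_0\|U\|^2\le C\Ly$. By \eqref{eq:N},
\begin{equation}\label{eq:absorb}
 C|v(L)|\sqrt{N\Ly}\le\tfrac12\phi_0D_0(v)+C\tau^{-p}\Ly.
\end{equation}
Both $\tau^{-2}$ and $\tau^{-p}$ are integrable in time, so only $\mathcal R$ remains to be controlled. The first three steps apply to \eqref{eq:scheme} and to the adjoint system alike.

\emph{Regularization of the coupling.} Choose a node $s_*\in[h,2h]$ and put $\chi=\min\{s/s_*,1\}\in V^s$. Cauchy--Schwarz and \eqref{eq:Bstar} give, for $\eta\in V^s$,
\begin{equation}\label{eq:chi}
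 |(1-\chi,\eta)_m|^2\le ChD(\eta)
 \quad\text{and}\quad
 |B(\chi,\eta)|^2+|B^*(\chi,\eta)|^2\le Ch^{-1}D(\eta).
\end{equation}
Let $U$ be the solution with this coupling function, and $U^1$ the solution with coupling function $1$. The difference $U^1-U$ solves the latter system with zero initial state and the additional sources $-\gamma(z,1-\chi)_m\overline{\varphi(L)}$ and $v(L)(1-\chi,\eta)_m$. Its energy identity, \eqref{eq:chi} and Young's inequality give
\[
 \|U^1(t)-U(t)\|^2\le Ch\int_0^\infty\bigl(D_0(v)+D(z)\bigr)\,dt\le Ch.
\]
It therefore suffices to estimate $U$.

\emph{The time derivative.} Put $y=\dot z-v(L)\chi\in V^s$. Then $(y,\eta)_m=-B(z,\eta)$, with $B^*$ in the adjoint case. Hence $y(0)=0$ and $(\dot y,\eta)_m+B(y,\eta)=-v(L)B(\chi,\eta)$. The test $\eta=y$ and \eqref{eq:chi} give $\int_0^\infty D(y)\,dt\le Ch^{-1}\int_0^\infty|v(L)|^2\,dt$. Since $D(\chi)\le C$, we deduce from \eqref{eq:energy} that
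\[
 h\int_0^\infty D(\dot z)\,dt\le C.
\]

\emph{Arbitrary meshes.} Take $\theta=h$. By \eqref{eq:eps}, $\varrho^{-1}\le C\alpha$ and Young's inequality on each cell,
\[
 |\mathcal R|\le h\int_0^S\alpha m\phi^2|z|^2\,ds+ChD(\dot z).
\]
Thus $\dot\Ly\le C(\tau^{-2}+\tau^{-p})\Ly+ChD(\dot z)$, and Gronwall's lemma gives $\Ly\le C$. Since $1/\phi_0=h+(3\tau/4)^{-q}$, this proves \eqref{eq:upper}.

\emph{Uniform meshes.} Let $k=1$ and let all cells have length $h$. We use the adjoint system with $\chi=1$ and $\theta=0$, and put $M=\|z\|_\phi+\sqrt{\phi_0}\,|v(L)|$. For $\eta=\Int(\phi\dot z)$ and large $\tau_0$, \eqref{eq:super} gives $\Real(\dot z,\eta)_m\ge\frac12\|\dot z\|_\phi^2$. The history equation, the inverse inequality and \eqref{eq:N} then yield
\begin{equation}\label{eq:inverse}
 h\|\dot z\|_\phi+h\|z'\|_\phi\le CM.
\end{equation}
On $I=[s_j,s_{j+1}]$ we have $\epsilon_0=\ell'z'(s-s_j)(s_{j+1}-s)$. Since $\dot z$ is affine, $\int_I\dot z\,\overline{\epsilon_0}=\frac{h^2}6\ell'\int_I\dot z\,\overline{z'}$. Freezing the coefficients as before, we obtain
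\[
 \mathcal R\le-\frac{h^2}3\Real(z',\phi_s\dot z)_m+C\tau^{-2}M^2.
\]
Now take $\eta=\Int(\phi_s\dot z)$ in the history equation. By \eqref{eq:Bstar},
\begin{align*}
 (z',\phi_s\dot z)_m={}&\int_0^Sm\phi_s|\dot z|^2\,ds+(\dot z-z',\eta-\phi_s\dot z)_m+2(\alpha z,\eta)_m\\
 &+m(S)z(S)\overline{\eta(S)}-v(L)(1,\eta)_m.
\end{align*}
The first term is nonnegative. The function $\eta$ is supported in the outer cells, where $\|\eta\|_{L^2(I)}\le C\phi\tau^{-1}\|\dot z\|_{L^2(I)}$ and $\|\eta-\phi_s\dot z\|_{L^2(I)}\le C\phi\tau^{-2}\|\dot z\|_{L^2(I)}$. On the last cell, $|\eta(S)|\le Ch^{-1/2}\|\eta\|_{L^2(I)}$. With \eqref{eq:inverse} we conclude that
\[
 \mathcal R\le C\tau^{-2}M^2+C\tau^{-1}M\bigl(\sqrt{\mathcal B}+\sqrt{\phi_0}\,|v(L)|\bigr).
\]
For large $\tau_0$, Young's inequality gives $\gamma\mathcal R\le\gamma\mathcal B+\frac12\phi_0D_0(v)+C\tau^{-2}\Ly$. Hence $\Ly\le C$ again, and now $1/\phi_0=(3\tau/4)^{-q}$.
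\end{proof}

\subsection{Parasitic waves on fine history meshes}

We next show that the speed $\nu$ is attained on every sufficiently fine mesh. Given a mesh $s_0<\dots<s_n$, let $\Theta$ be the continuous function with $\Theta(s_0)=1$ that coincides, up to sign, with the Legendre polynomial of degree $k$ on each cell. Then $|\Theta|\le1$ and $\Theta(s_j)=(-1)^{kj}$. On a cell $I$ with midpoint $s_I$,
\begin{equation}\label{eq:Legendre}
 \Theta\perp\PP_{k-1},\qquad\int_I\Theta^2\,ds=\frac{h_I}\nu
 \quad\text{and}\quad\int_I(s-s_I)\Theta'\Theta\,ds=\frac{kh_I}\nu.
\end{equation}

\begin{lemma}[Splitting into two waves]\label{lem:waves}
Fix the interval $[s_0,s_n]\subset[0,S]$, and let $\lambda$ range over a compact subset of $\C$. Let $f=f_0+g\Theta$, with $f_0\in\C$ and $g$ Lipschitz. Let $u$ be continuous and piecewise of degree at most $k$, and suppose that $\int m(\lambda u+u'-f)\eta\,ds=0$ for every such function $\eta$ vanishing at $s_0$ and $s_n$. Then there are unique numbers $\xi_j$ such that
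\begin{equation}\label{eq:flux}
 \int_{s_j}^{s_{j+1}}m(\lambda u+u'-f)\eta\,ds
 =\xi_{j+1}(m\Theta\eta)(s_{j+1})-\xi_j(m\Theta\eta)(s_j),\quad\text{for all }\eta\in\PP_k.
\end{equation}
Put $\pi_j=u(s_j)-\xi_j\Theta(s_j)$, and let $\pi,\xi$ solve
\begin{equation}\label{eq:ode}
 \pi'=f_0-\lambda\pi\quad\text{and}\quad\nu\xi'=\bigl(\lambda+2(k+1)\alpha\bigr)\xi-g,
\end{equation}
with values $\pi_0,\xi_0$ at $s_0$. As the step $\delta$ tends to zero,
\begin{equation}\label{eq:waves}
 \max_j\bigl(|\pi_j-\pi(s_j)|+|\xi_j-\xi(s_j)|\bigr)+\|u-\pi-\xi\Theta\|_{L^\infty}
 =O(\delta)\bigl(|\pi_0|+|\xi_0|+|f_0|+\|g\|_{W^{1,\infty}}\bigr),
\end{equation}
uniformly in $\lambda$ and in the mesh.
\end{lemma}

\begin{proof}
The left side of \eqref{eq:flux} depends only on the endpoint values of $\eta$. The equations at the interior nodes show that adjacent cells define the same $\xi_j$.

Fix $I=[s_j,s_{j+1}]$ and put $M_I=\max_I|u|+|f_0|+\|g\|_{W^{1,\infty}}$. Then $\xi_j$ and $\xi_{j+1}$ are $O(M_I)$. Freezing $m$ in \eqref{eq:flux} and integrating by parts gives, for $\max_I|\eta|\le1$,
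\[
 \int_Iu\eta'\,ds=\pi_{j+1}\eta(s_{j+1})-\pi_j\eta(s_j)+O(h_IM_I).
\]
The choice $\eta=1$ gives $\pi_{j+1}=\pi_j+O(h_IM_I)$. The other choices then show that the projection of $u-\pi_j$ onto $\PP_{k-1}$ is $O(h_IM_I)$. Evaluation at $s_j$ identifies the remaining Legendre coefficient, so
\begin{equation}\label{eq:cell}
 u=\pi_j+\xi_j\Theta+O(h_IM_I)\quad\text{and}\quad u'=\xi_j\Theta'+O(M_I)\quad\text{on }I.
\end{equation}
In particular $M_I=O(|\pi_j|+|\xi_j|+|f_0|+\|g\|_{W^{1,\infty}})$ for small $\delta$.

Return to \eqref{eq:flux}. For $\eta=1$ we integrate $mu'$ by parts. For $\eta=\Theta$ we use $\int_Imu'\Theta=\int_I(m-m(s_I))u'\Theta$. With \eqref{eq:Legendre} and \eqref{eq:cell}, and with the coefficients on the right evaluated at $s_j$, this gives
\begin{align*}
 m(s_{j+1})\pi_{j+1}-m(s_j)\pi_j&=h_Im\bigl(f_0-(\lambda+2\alpha)\pi_j\bigr)+O(h_I^2M_I),\\
 m(s_{j+1})\xi_{j+1}-m(s_j)\xi_j&=\frac{h_I}\nu\bigl(m(\lambda\xi_j-g)+km'\xi_j\bigr)+O(h_I^2M_I).
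\end{align*}
Since $m'=-2\alpha m$, this is Euler's method for \eqref{eq:ode} with local error $O(h_I^2M_I)$. The discrete Gronwall lemma and \eqref{eq:cell} prove \eqref{eq:waves}.
\end{proof}

\begin{theorem}[Loss of the exponent under refinement]\label{thm:fine}
Assume \eqref{eq:hyp}. Fix $k\ge1$, $t\ge0$, $S\ge(2k+1)(1+t)$ and a beam mesh. Along every sequence of history meshes whose steps tend to zero,
\[
 c(1+t)^{-\frac{p+1}{2k+1}}\le\liminf\E(t)\le\limsup\E(t)\le C(1+t)^{-\frac{p+1}{2k+1}}.
\]
\end{theorem}

\begin{proof}
The upper bound follows from \eqref{eq:upper}. Fix a nonzero $g_0\in C_c^\infty((0,1))$ with $g_0\ge0$, and set
\[
 g(s)=\Bigl(\frac{m(0)}{m(s)}\Bigr)^{(k+1)/\nu}g_0\Bigl(\frac s\nu-t\Bigr)
 \quad\text{and}\quad z_0=P(g\Theta).
\]
The support of $g$ lies in $(0,S)$. Since $1-2(k+1)/\nu=-1/\nu$, we have $\|z_0\|_m^2\le\|g\|_m^2\le C(1+t)^q$.

For $\Real\lambda>0$, apply Lemma~\ref{lem:waves} on $[0,S]$ to $u=(\lambda-G)^{-1}P(f_0+g\Theta)$. The condition $u(0)=0$ gives $\pi_0=-\xi_0$, and the Galerkin equation at $S$ gives $\xi_n=0$. The value $\xi(S)$ is an affine function of $\xi_0$ with fixed nonzero slope. By \eqref{eq:waves}, $\xi_0$ therefore converges to the value for which $\xi(S)=0$, namely
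\[
 \frac1\nu\int_0^Se^{-\lambda s/\nu}\Bigl(\frac{m(s)}{m(0)}\Bigr)^{(k+1)/\nu}g(s)\,ds=e^{-\lambda t}\widehat g_0(\lambda).
\]
Since $\Theta$ has mean zero on each cell, $(u,1)_m-(\pi,1)_m\to0$. Put $m_S(\lambda)=\int_0^Sme^{-\lambda s}\,ds$. By linearity in $f_0$ and $g$,
\[
 \bigl((\lambda-G)^{-1}z_0,1\bigr)_m\to-e^{-\lambda t}\widehat g_0(\lambda)m_S(\lambda)
 \quad\text{and}\quad
 \rho(\lambda)\to\rho_S(\lambda):=\frac{m_S(0)-m_S(\lambda)}\lambda.
\]
In particular $\Real\rho_S\ge0$.

Let $F(t')$ be the tip displacement $w(L)$ of $e^{t'\A}(0,z_0)$. It is bounded uniformly in the history mesh. By \eqref{eq:resolvent}, $\widehat F(\lambda)\to e^{-\lambda t}\Xi(\lambda)$, where
\[
 \Xi(\lambda)=\frac{\gamma\,\widehat g_0(\lambda)\,m_S(\lambda)}{\lambda\bigl(H(\lambda)^{-1}+\gamma\rho_S(\lambda)\bigr)}.
\]
By \eqref{eq:Hbounds}, $\Xi$ is bounded on $\Real\lambda>1/2$ and $|\Xi(1)|\ge c$. Lemma~\ref{lem:delay} gives $\liminf\sup_{t'\ge t}|F(t')|\ge c$. Since $\E$ is nonincreasing, $|F(t')|^2\le C\E(t)(1+t)^q$ for $t'\ge t$, and the lower bound follows.
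\end{proof}

\subsection{An echo on irregular history meshes}

From now on $k=1$. Fix $S\ge12$ and $0<h\le1$, and set
\[
 R=h\Bigl\lfloor\frac S{2h}\Bigr\rfloor,\qquad R'=S-h\quad\text{and}\quad T=\tfrac43(R'-R)\ge\frac S2.
\]
The mesh will have three parts. On $[0,R]$ it has step $h$, with four extra nodes that create an oscillation of high frequency shared between the two ends of this interval. The oscillation carries energy across the strongly damped region. On $[R,R']$ the mesh is very fine, and the last cell $[R',S]$ reflects. The number $T$ is the time needed to cross $[R,R']$ at speed $1$ and to return at speed $3$. In this subsection, terms written $O(\cdot)$ may depend on $S$ and $h$, while $c$, $C$ and $\asymp$ do not.

Put $y_1=0$ and $y_2=R-h$. Let $W$ be the space of functions on $[0,R]$ that are affine on each cell $(jh,(j+1)h)$ and continuous except at $y_2$, with no condition at $0$. It carries the weighted inner product on $(0,R)$. We denote the one-sided values at $y_i$ by $u_-$ and $u_+$, with $u_-=0$ at $y_1$, and set $[u]_i=u_+-u_-$. Let $e_0(s)=\max\{1-s/h,0\}$.

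\begin{lemma}[A mode shared between two ends]\label{lem:mode}
There are $\beta_1,\beta_2>0$ and a real $\psi\in W$ with $\|\psi\|_m=1$ such that the solutions $u\in W$ of
\begin{equation}\label{eq:mode}
 (u,\eta)_m=\sum_{i=1}^2\beta_i[u]_i[\eta]_i,\quad\text{for all real }\eta\in W,
\end{equation}
are exactly the multiples of $\psi$, and
\[
 \Lambda_0:=(\psi,e_0)_m^2\asymp h\quad\text{and}\quad\Lambda_1:=\tfrac12m(R)\psi(R)^2\asymp1.
\]
\end{lemma}

\begin{proof}
Let the real functions $f_i\in W$ represent the jumps, so that $(\eta,f_i)_m=[\eta]_i$. The inverse inequality, and a test with a one-sided hat function, give $\|f_i\|_m^2\asymp1/(hm(y_i))$. The space $W$ splits orthogonally at $y_2$. Hence $f_1=0$ on $(y_2,R)$, and inversion of the mass matrix of this cell gives $|f_2(R)|\asymp1/(hm(R))$. The left limit of $f_1$ at $y_2$ is nonzero. Otherwise the tridiagonal mass equations, solved from right to left, would give $f_1=0$. Thus, with $n_i=f_i/\|f_i\|_m$, the number $a=(n_1,n_2)_m$ is nonzero.

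Put $\vartheta=\sqrt h\operatorname{sign}a$ and
\[
 \psi=\frac{n_1+\vartheta n_2}{\|n_1+\vartheta n_2\|_m},\qquad
 \beta_1\|f_1\|_m^2=\frac1{1+\vartheta a}\quad\text{and}\quad
 \beta_2\|f_2\|_m^2=\frac\vartheta{\vartheta+a}.
\]
The nonnegative operator $u\mapsto\sum_i\beta_i(u,f_i)_mf_i$ fixes $\psi$. Its trace is less than $2$, so its eigenvalue $1$ is simple. Finally, $1\le\|n_1+\vartheta n_2\|_m\le2$, $(e_0,f_1)_m=1$ and $(e_0,f_2)_m=0$. Hence $\Lambda_0\asymp\|f_1\|_m^{-2}\asymp h$ and $\Lambda_1\asymp m(R)hf_2(R)^2\|f_2\|_m^{-2}\asymp1$.
\end{proof}

For large $\omega$ and $n$, consider the history mesh with the nodes
\begin{equation}\label{eq:mesh}
 jh\quad(0\le j\le R/h),\qquad y_i+\varepsilon_i,\quad y_i+2\varepsilon_i\quad(i=1,2),
 \quad\text{with}\quad\varepsilon_i=\frac{3m(y_i)}{8\beta_i\omega^2},
\end{equation}
followed by $n$ equal cells in $[R,R']$ and the cell $[R',S]$. Its step is $h$. We use two values of $n$. The sign $+$ refers to an even one and the sign $-$ to an odd one.

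\begin{proposition}[Resonant limit of the history transfer function]\label{prop:resonance}
Let $\omega\to\infty$ along a sequence for which $e^{-i\omega T}$ has a limit $e_*$. There are even and odd integers $n^\pm(\omega)$, and a number $\alpha_*\in[0,p+1]$, such that the corresponding meshes satisfy
\[
 \rho^\pm(i\omega+\mu)\to\frac{\Lambda_0}{Z_\pm(\mu)},\quad\text{for all }\mu\in[1,2],
\]
where
\[
 Z_\pm=2\mu+\alpha_*+\Lambda_1\frac{1\pm E}{1\mp E}
 \quad\text{and}\quad E=e_*\Bigl(\frac{m(R')}{m(R)}\Bigr)^{2/3}e^{-\mu T}.
\]
\end{proposition}

\begin{proof}
Put $\lambda=i\omega+\mu$, so that $\|(\lambda-G)^{-1}\|\le1$.

\emph{Localization of the source.} The function $\chi=1-e_0$ belongs to $V^s$, and $\|G\chi\|_m=O(1)$. Since the last cell has fixed length, \eqref{eq:Bstar} also gives $\|G^*\chi\|_m=O(1)$. From $\lambda(\lambda-G)^{-1}\chi=\chi+(\lambda-G)^{-1}G\chi$ and its analogue for $G^*$ we obtain
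\[
 \rho(\lambda)=(u,e_0)_m+O(\omega^{-1}),\quad\text{with}\quad u=(\lambda-G)^{-1}Pe_0.
\]
Let $\widetilde u\in W$ take the values of $u$ at the nodes $jh$, except that its right limit at $y_i$ is $u(y_i+2\varepsilon_i)$. Since $\|u\|_m=O(1)$, the functions $\widetilde u$ are bounded in $W$, and $(u,e_0)_m=(\widetilde u,e_0)_m+o(1)$. Given a real $\eta\in W$, we test the equation for $u$ with the element of $V^s$ that has the corresponding nodal values and vanishes at all other nodes. We compute the contributions of the cells in turn.

\emph{The fine cells.} Apply Lemma~\ref{lem:waves} on $[R,R']$ with $f=0$. For each $\omega$, choose $n^\pm$ so large that the factor $O(\delta)$ in \eqref{eq:waves} is at most $\omega^{-1}$ for all $\mu\in[1,2]$. After elimination of $u(S)$, the last cell contributes $(\lambda m_*+O(1))u(R')$ to the equation at $R'$, where $m_*>0$ is a Schur complement of its mass matrix. By \eqref{eq:flux}, this equation gives
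\[
 \pi_n+(-1)^n\xi_n=u(R')=O(\omega^{-1})|\xi_n|.
\]
The solutions of \eqref{eq:ode} are $\pi=\pi_0e^{-\lambda(s-R)}$ and $\xi=\xi_0e^{\lambda(s-R)/3}(m(R)/m(s))^{2/3}$. Hence $\xi_0=(\mp E+o(1))\pi_0$. Since $u(R)=\pi_0+\xi_0$, the first fine cell contributes
\[
 -m(R)\xi_0\eta(R)=\pm\frac{m(R)E}{1\mp E}\,u(R)\eta(R)+o(1).
\]

\emph{The short cells.} Fix $i$, write $\varepsilon=\varepsilon_i$ and $u_*=u(y_i+\varepsilon)$, let $u_\pm$ be the one-sided values of $\widetilde u$, and evaluate $m$ and $\alpha$ at $y_i$. The hat function $e$ at $y_i+\varepsilon$ satisfies $(e',e)_m=(\alpha e,e)_m$. The equation at this node is therefore
\[
 \tfrac23\varepsilon(\lambda+\alpha)\bigl(1+O(\varepsilon)\bigr)u_*+\tfrac12[\widetilde u]_i
 +\tfrac16\lambda\varepsilon(u_-+u_+)=O(\varepsilon).
\]
Since $\varepsilon$ is a fixed multiple of $\omega^{-2}$,
\[
 u_*=-\frac{3[\widetilde u]_i}{4\varepsilon(\lambda+\alpha)}-\frac{u_-+u_+}4+O(\omega^{-1})=O(\omega).
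\]
Up to $O(\omega^{-1})$, the two short cells contribute
\[
 m\Bigl\{\tfrac12(u_*-u_-)\eta_-+\tfrac12(u_+-u_*)\eta_++\tfrac16\lambda\varepsilon u_*(\eta_-+\eta_+)\Bigr\}.
\]
We insert $u_*$ and use $3m/(8\varepsilon(\lambda+\alpha))=\beta_i(-i\omega+\mu+\alpha)+O(\omega^{-1})$. With the same accuracy, the contribution equals $-i\omega\beta_i[\widetilde u]_i[\eta]_i+\mathcal N_i(\widetilde u,\eta)$, where
\[
 \mathcal N_i(\widetilde u,\eta)=\beta_i(\mu+\alpha)[\widetilde u]_i[\eta]_i
 +\frac m2[\widetilde u\eta]_i+\frac m4(u_-\eta_+-u_+\eta_-).
\]

\emph{The limit.} The remaining cells of $[0,R]$ differ from those of $W$ by $O(\omega^{-2})$, which changes their contribution by $O(\omega^{-1})$. Altogether,
\begin{equation}\label{eq:reduced}
 i\omega\Bigl\{(\widetilde u,\eta)_m-\sum_i\beta_i[\widetilde u]_i[\eta]_i\Bigr\}+\mathcal N(\widetilde u,\eta)=(e_0,\eta)_m+o(1),
\end{equation}
where, with derivatives taken cell by cell,
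\[
 \mathcal N(\widetilde u,\eta)=(\mu\widetilde u+\widetilde u',\eta)_m+\sum_i\mathcal N_i(\widetilde u,\eta)
 \pm\frac{m(R)E}{1\mp E}\,\widetilde u(R)\eta(R).
\]
We have $\sum_i\beta_i[\psi]_i^2=1$ by \eqref{eq:mode}, and $(\psi',\psi)_m+\frac12\sum_im(y_i)[\psi^2]_i=(\alpha\psi,\psi)_m+\Lambda_1$ by integration by parts. Hence $\mathcal N(\psi,\psi)=Z_\pm$, with
\[
 \alpha_*=(\alpha\psi,\psi)_m+\sum_i\alpha(y_i)\beta_i[\psi]_i^2\le2\alpha(0)=p+1.
\]
Dividing \eqref{eq:reduced} by $\omega$ shows that every limit point of $\widetilde u$ solves \eqref{eq:mode}, and so is a multiple of $\psi$. For $\eta=\psi$ the braces in \eqref{eq:reduced} vanish identically. This identifies the multiple as $(e_0,\psi)_m/Z_\pm$, and the proposition follows.
\end{proof}

\begin{theorem}[Echo from zero initial history]\label{thm:echo}
Assume \eqref{eq:hyp} and $k=1$. For every $S\ge12$ and $0<h\le1$ there are a uniform beam mesh, a history mesh of step $h$ and a time $t_*\ge S/2$ such that
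\[
 \|\Pi e^{t_*\A}\Pi^*\|\ge ch.
\]
Conversely, $\|\Pi e^{t\A}\Pi^*\|\le C\bigl(h+(1+t)^{-(p+1)/3}\bigr)$ for all $t\ge0$, all beam meshes and all history meshes of step at most $h$.
\end{theorem}

\begin{proof}
The last assertion follows from \eqref{eq:upper} and
\begin{equation}\label{eq:split}
 \|\Pi e^{t\A}\Pi^*\|\le\|\Pi e^{t\A/2}\|\,\|e^{t\A/2}\Pi^*\|.
\end{equation}

Take the frequencies $\omega$ and the beam meshes of Lemma~\ref{lem:beam}, and pass to a subsequence along which $e^{-i\omega T}$ converges. Let $\A^\pm$ be the generators for the two history meshes of Proposition~\ref{prop:resonance}, with the same beam mesh. With $\lambda_0=i\omega+3$, define
\[
 F_\omega(t)=e^{-i\omega t}\,\Gamma R_{\lambda_0}\Pi\bigl(e^{t\A^+}-e^{t\A^-}\bigr)\Pi^*R_{\lambda_0}\Gamma^*.
\]
By \eqref{eq:Hbounds}, $|F_\omega(t)|\le C\max_\pm\|\Pi e^{t\A^\pm}\Pi^*\|\le C$. For $\lambda=i\omega+\mu$ and $\mu\in[1,2]$, formula \eqref{eq:resolvent} and the resolvent identity give
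\[
 \widehat F_\omega(\mu)=-\gamma\Bigl(\frac{H(\lambda)-H(\lambda_0)}{3-\mu}\Bigr)^2
 \frac{\rho^+-\rho^-}{(1+\gamma\rho^+H)(1+\gamma\rho^-H)}(\lambda).
\]
By Lemma~\ref{lem:beam}, the difference quotient tends to $LH_\infty(3)H_\infty(\mu)$. Moreover $Z_+-Z_-=4\Lambda_1E/(1-E^2)$. Therefore
\[
 \widehat F_\omega(\mu)\to e^{-\mu T}\Xi(\mu):=
 \frac{4\gamma L^2H_\infty(3)^2\,\Lambda_0\Lambda_1E}
 {(1-E^2)\,Z_+Z_-\,(H_\infty^{-1}+\gamma\Lambda_0/Z_+)(H_\infty^{-1}+\gamma\Lambda_0/Z_-)}.
\]
On $\Real\mu>1/2$ we have $|E|\le e^{-3}$, $\Real Z_\pm\ge1$ and $\Real H_\infty^{-1}\ge\gamma$. Thus $\Xi$ is bounded and holomorphic there. At $\mu=1$, every factor of the denominator has modulus at most $C$. Since $m(R')/m(R)\ge3^{-p-1}$, Lemma~\ref{lem:mode} gives $|\Xi(1)|\ge ch$. By Lemma~\ref{lem:delay}, for large $\omega$ one of the two generators satisfies $\|\Pi e^{t_*\A^\pm}\Pi^*\|\ge ch$ at some time $t_*\ge T$.
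\end{proof}

The initial state in Theorem~\ref{thm:echo} has no history, so the energy seen at time $t_*$ was emitted by the beam itself. Before discretization, the mechanical energy at that time is at most $CS^{-p}$ times the initial energy, by Proposition~\ref{prop:continuous}.

\subsection{The optimal mesh-uniform estimate}

\begin{theorem}[Sharp decay law for the Hermite--$\PP_1$ scheme]\label{thm:main}
Assume \eqref{eq:hyp} and $k=1$. Let $S\ge12$, $0<h\le1$ and $0\le t\le S/4$. The supremum of $\E(t)$ over all beam meshes and all history meshes of step at most $h$ satisfies
\[
 \sup\E(t)\asymp h+(1+t)^{-(p+1)/3}.
\]
If only uniform history meshes of step at most $h$ are admitted, then $\sup\E(t)\asymp(1+t)^{-(p+1)/3}$. The constants are independent of $S$, $h$ and $t$.
\end{theorem}

\begin{proof}
The upper bounds are those of Theorem~\ref{thm:upper}. Since $S\ge3(1+t)$, Theorem~\ref{thm:fine} gives $\E(t)\ge c(1+t)^{-q}$ on sufficiently fine uniform history meshes. This proves the second assertion, and the first one when $h\le(1+t)^{-q}$.

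Suppose that $h>(1+t)^{-q}$, and take the meshes and the time $t_*$ of Theorem~\ref{thm:echo}. Since $t_*/2\ge t$, \eqref{eq:split} and \eqref{eq:upper} give
\[
 ch^2\le\E(t_*/2)\,\|e^{t_*\A/2}\Pi^*\|^2\le Ch\,\E(t).\qedhere
\]
\end{proof}

\section{Conclusion}

Under positive distributed and boundary damping, the exponential estimate of \cite{Bomisso} can be improved for the mechanical energy by the factor $h+(1+t)^{-(p+1)/3}$. Up to the time $S/4$, no further improvement holds uniformly in the meshes. In particular, no function of $t$ that tends to zero bounds this energy for all $S$, all beam meshes and all history meshes of step at most a given $h$. Uniform history meshes restore algebraic decay, but neither refinement nor a higher degree restores the exponent $p$.

The lower bounds use meshes that depend on $S$. The fineness required in Theorem~\ref{thm:fine} is not quantified. The history meshes of Theorem~\ref{thm:echo} have cells of very different lengths, and the beam mesh must resolve their resonance frequency. We have not determined the optimal rate under a fixed bound on the ratio of cell lengths, or without distributed damping.

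\appendix

\section{The mechanical energy before discretization}
\label{app:continuous}

Let $\A_S$ be the generator of the truncated beam on $H_E^2\times L^2(0,L)\times L_m^2(0,S)$. Its history equation is $z_t+z_s=v(L)$ with $z(t,0)=0$, and it generates a contraction semigroup \cite[Proposition 3.1]{Bomisso}. The following estimate serves only for comparison. Its proof first establishes integrability in time and then improves the rate, a device used in \cite{BomissoTransfer} for complete histories.

\begin{proposition}[Algebraic decay uniform in the history length]\label{prop:continuous}
Under \eqref{eq:hyp}, $\|\Pi e^{t\A_S}\|^2\le C(1+t)^{-p}$ for all $t\ge0$ and $S>2$.
\end{proposition}

\begin{proof}
In the adjoint system, the history solves $z_t=z_s-2\alpha z+v(L)$ with $z(t,S)=0$. By density, it suffices to consider classical solutions with initial state $(Y_0,0)$ and $\|Y_0\|=1$. They satisfy
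\[
 \tfrac d{dt}\|z\|_\phi^2=\int_0^S(\phi_t-\phi_s-2\alpha\phi)m|z|^2\,ds-m(0)\phi_0|z(t,0)|^2
 +2\Real\bigl(v(L)(1,\phi z)_m\bigr).
\]
Take $\nu=1$ in \eqref{eq:weight}. Then \eqref{eq:history}, and hence \eqref{eq:Lyapunov}, hold with $\mathcal R=\mathcal B=0$ for $0<r\le p+1$.

First let $\theta=0$ and $r=(p+1)/2\in(1,p)$. By \eqref{eq:absorb}, $\|U(t)\|^2\le C(1+t)^{-r}$. Dissipation gives $\int_t^\infty|v(L)|^2\le C(1+t)^{-r}$, and Cauchy--Schwarz on dyadic intervals gives $\int_0^\infty|v(L)|\le C$.

Next fix $t_1\ge0$, and let $r=p+1$ and $\theta=(1+t_1)^{-p-1}$. Then
\[
 N\le C\int_1^\infty\min\bigl\{1,(1+t_1)^{p+1}\sigma^{-p-1}\bigr\}\,d\sigma\le C(1+t_1).
\]
Gronwall's lemma applied to $\sqrt\Ly$ in \eqref{eq:Lyapunov} yields $\Ly(t_1)\le C(1+t_1)$. Since $\phi_0(t_1)\ge c(1+t_1)^{p+1}$, the estimate follows.
\end{proof}

\section{High-frequency response of the tip}
\label{app:beam}

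\begin{lemma}[Response near the resonances of the beam]\label{lem:beam}
Assume \eqref{eq:hyp}, and let $\omega_j=((j+3/4)\pi/L)^2$. There is a sequence of uniform beam meshes whose transfer functions satisfy
\[
 H(i\omega_j+\mu)\to H_\infty(\mu):=\Bigl(L\bigl(\mu+\tfrac\zeta2\bigr)+\gamma+\frac{1-i\delta^{(1)}}{\delta^{(2)}}\Bigr)^{-1},
 \quad\text{for all }\mu\in[1,3].
\]
\end{lemma}

\begin{proof}
The form in \eqref{eq:Hproblem} is coercive on $H_E^2$. By C\'ea's lemma, $H$ converges under uniform refinement to the function obtained with $V=H_E^2$. The convergence is locally uniform in $\Real\lambda>0$, by \eqref{eq:Hbounds} and Vitali's theorem. We may choose the mesh after $j$, so it suffices to treat $V=H_E^2$.

Put $\lambda=i\omega_j+\mu$. The displacement $w=v/\lambda$ solves $w^{(4)}=\varkappa^4w$, with $\varkappa^4=-\lambda(\lambda+\zeta)$, and
\[
 w''(L)+\lambda\delta^{(1)}w(L)+(\lambda\delta^{(2)}+\delta^{(3)})w'(L)=0
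 \quad\text{and}\quad\gamma\lambda w(L)-w'''(L)=1.
\]
Choose the root $\varkappa=\omega_j^{1/2}-\frac i2(\mu+\frac\zeta2)\omega_j^{-1/2}+O(\omega_j^{-3/2})$. Then $\lambda/\varkappa^2\to i$, and $a=\cot(\varkappa L-\pi/4)$ satisfies $\varkappa a\to\frac i2L(\mu+\frac\zeta2)$. The clamped solutions are spanned by
\[
 w_1=\frac{\sin\varkappa x-\cos\varkappa x+e^{-\varkappa x}}{\sqrt2\sin(\varkappa L-\pi/4)}
 \quad\text{and}\quad w_2=e^{-\varkappa L}(e^{\varkappa x}-\sin\varkappa x-\cos\varkappa x).
\]
Up to exponentially small terms, the derivatives of order $0$ to $3$ of $w_1+\beta w_2$ at $L$ are
\[
 1+\beta,\qquad\varkappa(\beta+a),\qquad\varkappa^2(\beta-1)\quad\text{and}\quad\varkappa^3(\beta-a).
\]
Since $\delta^{(2)}>0$, the first boundary condition shows that $w$ is a multiple of $w_1+\beta w_2$, with $\beta=O(|\varkappa|^{-1})$ and $\varkappa(\beta+a)\to(1-i\delta^{(1)})/(i\delta^{(2)})$. The second condition gives
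\[
 H(\lambda)^{-1}=\gamma-\frac{w'''(L)}{\lambda w(L)}=\gamma+i\varkappa(\beta+a)-2i\varkappa a+o(1)\to H_\infty(\mu)^{-1}.\qedhere
\]
\end{proof}

\end{document}
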